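\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{indentfirst}
\usepackage{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{asp}{Assumption}[section]
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{A.\arabic{lem}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ind}{\mathbb{I}}

\title{Non-parametric shrinkage that dominates the sample mean at a dimension-free sample size, for symmetric unimodal errors with unknown covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate a $p$-dimensional mean from $n$ independent observations under a known quadratic loss.
The distribution and its covariance matrix are unknown, and $p$ may be arbitrarily larger than $n$.
The errors are assumed to have finite variances and symmetric unimodal one-dimensional projections; unimodality can be replaced by a much weaker anti-concentration condition.
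For $n\ge100$ we give an explicit estimator whose risk never exceeds that of the sample mean.
Its risk is strictly smaller for i.i.d.\ data with a nonsingular covariance matrix and $p\ge3$.
For $n\ge400$ we give a second estimator that is also never worse than the sample mean, and that attains the risk of the oracle linear shrinkage rule as the effective dimension grows, in linear models with bounded fourth moments.
This holds even when $n$ stays fixed.
Both estimators are built from elementary symmetric polynomials of the sample eigenvalues, and both have explicit finite-sample lower bounds on their improvement.

\textit{Keywords:} Inadmissibility; Large $p$ small $n$; Oracle risk; Shrinkage estimator; Symmetric distribution.
\end{abstract}

\section{Introduction}

\noindent
In gene expression studies and similar experiments, the number of variables $p$ far exceeds the number of samples $n$.
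The variables can be strongly dependent, and their distribution is seldom normal.
It is usual to shrink the sample mean $\bar X$ in such problems, on the strength of the discovery of \citet{stein56} and \citet{js61} that shrinkage can lower the risk at \emph{every} parameter value.
That guarantee, however, was obtained for normal data whose covariance matrix is known or can be estimated by an invertible matrix.

Several lines of work have weakened these requirements.
For normal data, a known quadratic loss and an unknown covariance matrix $\Sigma_p$, estimators that dominate $\bar X$ were found by \citet{bbbcg77} and \citet{gleser79,gleser86}. They need $n>p$.
\citet{cw12} allow $p>n$, but for normal data and the invariant loss defined by $\Sigma_p^{-1}$.
Normality can be replaced by spherical or elliptical symmetry of the whole sample \citep{fsw03,bs12}, or by other conditions when the scale of the errors is known or is a single unknown number \citep{xu97,fathi22}.

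\citet{wang14} asked for a shrinkage method that handles at once an arbitrary known quadratic loss, a non-diagonal unknown $\Sigma_p$, a non-parametric distribution and $p>n$.
They estimated the best linear shrinkage rule by $U$-statistics, and showed that the loss approaches the oracle risk as $p\to\infty$ when the eigenvalues of $\Sigma_p$ and of the loss matrix are bounded above and below. See also \citet{bop19}.
These results are asymptotic, and do not give Stein's guarantee for any particular $n$ and $p$.
\citet{us22} proved exact domination for a closely related estimator with spherical normal data, and left the non-spherical case open.

In this paper we show that for symmetric data one can have both the guarantee and the oracle risk.
Suppose that the errors have finite variances and that all their one-dimensional projections are symmetric and unimodal.
Then $100$ observations suffice to dominate $\bar X$ in every dimension $p\ge3$, with no condition on the eigenvalues of $\Sigma_p$.
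With $400$ observations this can be done, for $p\ge40$, by an estimator that also attains the oracle risk in the model of \citet{wang14}.
We know of no published domination result for a known quadratic loss, an unrestricted $\Sigma_p$ and $p>n$, even for normal data.
The proofs use no integration by parts.
They condition on the errors up to sign, as \citet{efron69}, \citet{ee70} and \citet{pinelis94} did for Student's and Hotelling's statistics.

Section 2 constructs the estimators, and Section 3 states their risk properties.
Section 4 applies the results to two-sample comparisons, paired experiments and strongly dependent variables.
Section 5 concludes. All proofs are in the Appendix.

\section{Methodology}

\noindent
Let $X_1,\dots,X_n$ be independent random vectors in $\mathbb R^p$ with finite second moments and a common mean $\mu$.
They need not be identically distributed.
The leading example is the model of \citet{wang14},
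\begin{equation}\label{model}
X_i=\mu+\Sigma_p^{1/2}\epsilon_i,\qquad i=1,\dots,n,
\end{equation}
where the entries $\epsilon_{ij}$ are i.i.d.\ with mean $0$, variance $1$ and $E\epsilon_{ij}^4\le\nu$.
For a known positive definite matrix $Q$, the improvement of an estimator $\delta$ over the sample mean is
\[
\I(\delta)=E(\bar X-\mu)'Q(\bar X-\mu)-E(\delta-\mu)'Q(\delta-\mu).
\]

We shrink towards a fixed subspace $\mathcal L$, such as $\{0\}$ or the span of $\mathbf 1=(1,\dots,1)'$.
Put $q=p-\dim\mathcal L$ and $C=OQ^{1/2}$, where the $q$ rows of $O$ form an orthonormal basis of $(Q^{1/2}\mathcal L)^\perp$.
Then $C$ has kernel $\mathcal L$ and $CQ^{-1}C'=I_q$. With $|\cdot|$ the Euclidean norm, write
\[
Y_i=CX_i,\quad \theta=C\mu,\quad Z_i=Y_i-\theta,\quad
\pi_1=E|\bar Z|^2,\quad \pi_2=|\theta|^2 .
\]
Among the linear rules $\bar X-\alpha Q^{-1}C'\bar Y$ with non-random $\alpha$, the best has $\alpha=\pi_1/(\pi_1+\pi_2)$. Its improvement is the oracle value
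\begin{equation}\label{oracle}
\I^*=\frac{\pi_1^2}{\pi_1+\pi_2}.
\end{equation}
For $\mathcal L={\rm span}(\mathbf 1)$ this is the benchmark of \citet{wang14}, except that our $\pi_1$ omits the variance along $\mathbf 1$. Under their assumptions that is a fraction $O(1/p)$ of the total.

For a symmetric matrix $N$ with eigenvalues $\lambda=(\lambda_1\ge\dots\ge\lambda_q)$, let
\[
e_k(N)=e_k(\lambda)=\sum_{j_1<\dots<j_k}\lambda_{j_1}\cdots\lambda_{j_k},\qquad e_0=1 .
\]
Let $B_k(N)$ have the same eigenvectors as $N$ and the eigenvalues $e_{k-1}(\lambda_{-j})$, where $\lambda_{-j}$ is $\lambda$ with its $j$th entry removed.
With $S=\sum_i(Y_i-\bar Y)(Y_i-\bar Y)'$, define
\[
A_k=\frac{B_k(S)}{e_{k-1}(S)},\qquad U_k=\frac{n\bar Y'B_k(S)\bar Y}{e_k(S)} .
\]
Our two estimators are
\begin{align}
\tilde\mu&=\bar X-\frac{1}{3(nU_3+100)}\,Q^{-1}C'A_3\bar Y,\label{est1}\\
\hat\mu_k&=\bar X-\min\Big\{1,\frac{k}{(n-k)U_k}\Big\}\,Q^{-1}C'A_k\bar Y.\label{est2}
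\end{align}
They are set equal to $\bar X$ when $e_3(S)=0$ and $e_k(S)=0$, respectively.
The matrix $S$ is never inverted.
We have $0\preceq A_k\preceq I$ in the positive semidefinite order, and $A_k$ is the identity on the null space of $S$.
Its role is to damp the shrinkage along any few directions that carry a large share of the sample variance.

The family (\ref{est2}) connects two known methods.
For $k=1$ we have $A_1=I$, and $\hat\mu_1$ is the estimator of \citet{wang14}, apart from the truncation at $1$ and the variance along $\mathbf 1$.
For $k=p<n$ and $\mathcal L=\{0\}$, $(n-1)U_p$ is Hotelling's $T^2$ and the direction of shrinkage is that of \citet{bbbcg77}.
The second choice is not available when $p\ge n$.
The first does not dominate $\bar X$: if the $Y_i$ are normal and lie on a line through the origin, it alters an admissible estimator, so its risk is larger for some $\theta$, and by continuity this persists for nearby nonsingular covariance matrices.
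We will see that a fixed intermediate $k$ works for all $p$.

The ingredients of $A_k$ and $U_k$ have appeared elsewhere.
Up to scaling, $U_k$ is the simplicial version of the Mahalanobis distance studied by \citet{pwz18}.
The ratio $ke_k/e_{k-1}$ is the expected error of volume sampling in \citet{drvw06}.

\section{Risk of the data-driven shrinkage estimators}

\noindent
The finite-sample results use the following condition.

\begin{asp}\label{asp}
For each $i$,
\begin{itemize}
\item[(a)] $X_i-\mu$ and $\mu-X_i$ have the same distribution;
\item[(b)] $\Pr(|u'(X_i-\mu)-1|\le\varepsilon)\le K\varepsilon$ for all $u\in\mathbb R^p$ and $0<\varepsilon<1$, where $K=\exp(n/100)$.
\end{itemize}
\end{asp}

If a real variable $\xi$ is symmetric and unimodal about $0$, then
\[
\Pr(|\xi-1|\le\varepsilon)\le\frac{2\varepsilon}{1+\varepsilon}\Pr(0<\xi\le1+\varepsilon)\le\varepsilon .
\]
Hence Assumption \ref{asp} holds, even with $K=1$, whenever every projection $u'(X_i-\mu)$ is symmetric and unimodal about $0$.
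We call such errors \emph{symmetric unimodal}.
They include all symmetric log-concave errors and all elliptical errors with $p\ge3$.
They also include model (\ref{model}) with any $\Sigma_p$ and symmetric unimodal $\epsilon_{ij}$, such as normal, $t$, Laplace or uniform variables, because convolution preserves symmetric unimodality on the line (Wintner's theorem; see \citealp{dj88}).
Condition (b) allows many multimodal distributions as well.

Let $M=\sum_iZ_iZ_i'$ and
\[
\pi_{1,k}=\frac1{n^2}\,E\sum_{j\ge k}\lambda_j(M).
\]
Thus $\pi_{1,1}=\pi_1$, and $\pi_{1,k}$ is what remains of $\pi_1$ after the $k-1$ leading principal components of the errors are discarded.
For i.i.d.\ data and $k\le n$, it is positive exactly when the covariance matrix $\Omega$ of $Z_1$ has rank at least $k$.
In the bounds below, $0/0$ is read as $0$.

\begin{thm}\label{thm1}
Let $n\ge100$. Under Assumption \ref{asp}, for all $p$, $Q$, $\mathcal L$ and $\mu$,
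\[
\I(\tilde\mu)\ \ge\ \frac1{2400}\,\frac{\pi_{1,3}^2}{\pi_{1,3}+\pi_2}.
\]
\end{thm}

\begin{cor}\label{cor1}
Let $n\ge100$. In the model of i.i.d.\ observations with absolutely continuous, symmetric unimodal errors of finite variance, $\bar X$ is admissible if and only if $p\le2$.
For $p\ge3$ and $\mathcal L=\{0\}$, the risk of $\tilde\mu$ is strictly smaller at every distribution in the model.
\end{cor}

The estimator $\tilde\mu$ reaches the critical dimension, but it shrinks very little.
Our main result is that $\hat\mu_k$, which shrinks by the full amount, is also safe.

\begin{thm}\label{thm2}
Let $40\le k\le n/10$. Under Assumption \ref{asp}, for all $p$, $Q$, $\mathcal L$ and $\mu$,
\begin{equation}\label{main}
\I(\hat\mu_k)\ \ge\ \Big(1-\frac6{\sqrt k}\Big)\frac{\pi_{1,k}^2}{\pi_{1,k}+\pi_2}\ \ge\ 0.
\end{equation}
Under Assumption \ref{asp}(a) alone, the first inequality holds after $\pi_1\exp(-n/10)$ is subtracted from its right-hand side.
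\end{thm}

The bound (\ref{main}) has the same form as the oracle value (\ref{oracle}).
To compare them, let $d(\Omega)=(\tr\,\Omega)^2/\tr(\Omega^2)$ be the effective dimension.
In model (\ref{model}) we have $\Omega=C\Sigma_pC'$, and $d(\Omega)$ is of order $p$ under the assumptions of \citet{wang14}.
The next theorem needs neither symmetry nor a growth condition on $\mu$.

\begin{thm}\label{thm3}
Fix $k\ge2$ and $\nu$. Along any sequence of models (\ref{model}) with $d(\Omega)\to\infty$ and $n>k$, where $n$ may be bounded or not,
\[
\sup_\mu\frac{|\I(\hat\mu_k)-\I^*|}{\pi_1}\to0 .
\]
\end{thm}

By Theorems \ref{thm2} and \ref{thm3}, for every $n\ge400$ the single estimator $\hat\mu_{40}$ is never worse than $\bar X$ under Assumption \ref{asp}, and it attains the oracle risk in model (\ref{model}) as $d(\Omega)\to\infty$.
There is also a finite-sample comparison. It is multiplicative, so it remains informative when $\mu$ is far from the target and $\I^*$ is small.

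\begin{cor}\label{cor2}
Suppose that model (\ref{model}) and Assumption \ref{asp} hold, and $40\le k\le n/10$.
For any orthogonal projection $\Pi$ with $\Pi\Omega\Pi\ne0$, put $\pi_\Pi=\tr(\Pi\Omega\Pi)/n$ and $d_\Pi=d(\Pi\Omega\Pi)$. Then for all $\mu$,
\[
\I(\hat\mu_k)\ge\Big(1-\frac6{\sqrt k}\Big)\bigg(1-\sqrt{\frac kn+\frac{k(1+\nu/n)}{d_\Pi}}\bigg)_+^2\frac{\pi_\Pi^2}{\pi_\Pi+\pi_2}.
\]
In particular, $\liminf\inf_\mu\I(\hat\mu_k)/\I^*\ge1$ if $\nu$ is fixed, $k\to\infty$, $k/n\to0$ and $k/d(\Omega)\to0$.
\end{cor}

\section{Applications}

\noindent
In many studies the target is a difference of means, and the symmetry then comes from the design.
Take two independent i.i.d.\ samples of size $n$ that have the same error distribution, with finite variances, and whose means differ by $\mu$.
Pair them by index and let $X_i$ be the $i$th difference, so that $\bar X$ is the difference of the sample means.
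Assumption \ref{asp}(a) holds automatically.
If the errors are log-concave, however skewed, then $X_i-\mu$ is symmetric and log-concave, so (b) holds too.
Theorems \ref{thm1} and \ref{thm2} therefore apply to every log-concave shift model, in every dimension.

Next consider a randomized experiment with $n\ge400$ matched pairs, $p$ outcomes and a constant treatment effect $\mu$.
The treated-minus-control differences are $X_i=\mu+s_iz_i$, where the vectors $z_i$ are fixed and the signs $s_i$ are the coin flips of the design.
The second part of Theorem \ref{thm2} applies with no assumption on the $z_i$.
The risk of $\hat\mu_{40}$ is at most $1+\exp(-n/10)$ times that of $\bar X$, and the improvement in (\ref{main}) is retained up to this term.

Finally, take model (\ref{model}) with symmetric unimodal $\epsilon_{ij}$, $Q=I_p$, $\mathcal L=\{0\}$ and $\Sigma_p=(1-\varrho)I_p+\varrho\mathbf 1\mathbf 1'$ for a fixed $0<\varrho<1$.
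Here $d(\Omega)$ stays bounded as $p$ grows.
In the simulations of \citet{wang14}, dependence of this kind made some shrinkage estimators worse than $\bar X$. By Theorem \ref{thm2} this cannot happen to $\hat\mu_k$ when $40\le k\le n/10$.
Moreover, Corollary \ref{cor2} applies with $\Pi=I_p-\mathbf 1\mathbf 1'/p$, $d_\Pi=p-1$ and $\pi_\Pi=(1-\varrho)(p-1)/n$, although the estimator does not use $\Pi$.

\section{Conclusion}

\noindent
For symmetric unimodal errors, the sample mean can be dominated without knowing the distribution or the covariance matrix, and the sample size required does not depend on the dimension.
In model (\ref{model}) this guarantee costs nothing, to first order in high effective dimension, relative to oracle linear shrinkage.

The thresholds $100$ and $400$ were chosen to keep the proofs short. They exceed the size of many genomic studies, and we do not know the smallest valid values.
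The finite-sample bounds use symmetry, so for one skewed sample we have only Theorem \ref{thm3}.
We have not treated losses that depend on the unknown covariance matrix through $\Sigma_p^{-1}$.

\section*{Appendix: Proofs of the Theorems}

\subsection*{A.1. Notation and three lemmas}

\noindent
Throughout, $k\ge2$, $B=B_k$ and $\kappa=k/(n-k)$. For $\tilde\mu$ we take $k=3$.
Since $ke_k(\lambda)=\sum_{|I|=k-1}\big(\prod_{i\in I}\lambda_i\big)\sum_{j\notin I}\lambda_j$, every $N\succeq0$ with $e_{k-1}(N)>0$ satisfies
\begin{equation}\label{ratio}
\sum_{j\ge k}\lambda_j(N)\le\frac{ke_k(N)}{e_{k-1}(N)}\le\tr\,N .
\end{equation}
Put $\vartheta=\sqrt n\,\theta$, $w=\sqrt n\,\bar Z$ and $y=\vartheta+w$, so that $S=M-ww'$.
Let $\psi$ be the scalar factor in (\ref{est1}) or (\ref{est2}), and let $g=\psi A_ky$, with $g=0$ if $e_k(S)=0$.
As $CQ^{-1}C'=I$, the improvement is
\[
\I=-E\Delta/n,\qquad \Delta=|g|^2-2w'g .
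\]
For both estimators $\psi^2U_k\le\kappa$. Hence $A_k^2\preceq A_k$ and (\ref{ratio}) give
\begin{equation}\label{gbound}
|g|^2\le\frac{\tr\,M}{n-k},\qquad\text{and also}\qquad |w|^2\le\tr\,M .
\end{equation}
So $\Delta$ is integrable and $\I$ is continuous in $\theta$.
In proving Theorems \ref{thm1} and \ref{thm2} we may therefore assume $\theta\ne0$.

If $e_k(M)=0$, then $\Delta=0$. If $e_k(M)>0$, the matrix $\Gamma=B(M)/e_k(M)$ is positive definite, and we define
\begin{gather*}
h=w'\Gamma w,\qquad t=\vartheta'\Gamma w,\qquad \rho=\vartheta'\Gamma\vartheta,\qquad \tau=t/\sqrt\rho,\\
\sigma=\frac{e_k(M)}{e_{k-1}(M)},\qquad r=\frac{\vartheta'B(S)\vartheta}{e_k(M)},\qquad f=\frac{e_{k-1}(S)}{e_{k-1}(M)} .
\end{gather*}
Expressions containing these quantities are read as $0$ when $e_k(M)=0$.
From $B(M)\preceq e_{k-1}(M)I$ we have
\begin{equation}\label{rho}
\rho\le n\pi_2/\sigma .
\end{equation}
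For a fixed vector $b$, let
\[
G_b(M)=\frac{e_k(M)^2}{e_{k-1}(M)\,e_k(M+bb')},\qquad G_b(M)=0\ \text{ if }e_k(M)=0 .
\]

\begin{lem}\label{alg}
Let $M$ and $w$ be arbitrary with $S=M-ww'\succeq0$ and $e_k(M)>0$. Then
\begin{gather*}
e_k(S)=(1-h)e_k(M),\qquad B(S)w=B(M)w,\qquad t^2\le rh,\\
1-h\le f\le1,\qquad (1-h)\rho+t^2\le r\le\rho .
\end{gather*}
Moreover $G_b(S)\le G_b(M)=\sigma/(1+b'\Gamma b)$.
\end{lem}

\noindent{\it Proof.}
Work in an eigenbasis of $M$, with eigenvalues $\lambda$.
Since $e_k$ is the sum of the principal minors of order $k$, the Cauchy--Binet formula gives, for all vectors $x$ and reals $\alpha,\beta$,
\begin{align*}
e_k(M+\alpha xx'+\beta ww')={}&e_k(M)+\alpha x'B(M)x+\beta w'B(M)w\\
&+\alpha\beta\sum_{i<j}e_{k-2}(\lambda_{-ij})(x_iw_j-x_jw_i)^2 .
\end{align*}
This yields the formulas for $e_k(S)$ and $G_b(M)$. Taking $\beta=-1$ and comparing coefficients of $\alpha$,
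\begin{equation}\label{BS}
x'B(S)x=x'B(M)x-\sum_{i<j}e_{k-2}(\lambda_{-ij})(x_iw_j-x_jw_i)^2 .
\end{equation}
The subtracted quadratic form is non-negative and vanishes at $x=w$.
Thus $r\le\rho$ and $B(S)w=B(M)w$. The Cauchy--Schwarz inequality for $B(S)$ then gives $t^2\le rh$.

By Newton's inequalities, $\mathcal N=e_{k-1}^2-e_{k-2}e_k\ge0$ at every non-negative vector.
Using $e_l(\lambda)=e_l(\lambda_{-i})+\lambda_ie_{l-1}(\lambda_{-i})$, we find
\begin{align}
e_{k-1}(\lambda_{-i})e_{k-1}(\lambda)-e_{k-2}(\lambda_{-i})e_k(\lambda)&=\mathcal N(\lambda_{-i})\ge0,\label{N1}\\
e_{k-1}(\lambda_{-i})e_{k-1}(\lambda_{-j})-e_{k-2}(\lambda_{-ij})e_k(\lambda)&=\mathcal N(\lambda_{-ij})\ge0.\label{N2}
\end{align}
By (\ref{N1}), $0\le1-f=w'B_{k-1}(M)w/e_{k-1}(M)\le h$.
By (\ref{BS}), (\ref{N2}) and Lagrange's identity,
\[
\rho-r\le\sum_{i<j}\Gamma_{ii}\Gamma_{jj}(\vartheta_iw_j-\vartheta_jw_i)^2=\rho h-t^2 .
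\]
Finally, if $h=1$ then $G_b(S)=0$. If $h<1$, taking $\vartheta=b$ gives
$G_b(S)=\sigma\frac{1-h}f\cdot\frac{1-h}{1-h+r}\le\sigma/(1+\rho)$. \hfill$\Box$

\vskip 8pt
Put $x=r+2t+h$. When $h<1$, Lemma \ref{alg} and $A_k^2\preceq A_k$ give
\begin{equation}\label{basic}
U_k=\frac x{1-h},\qquad \Delta\le\frac\sigma f\,\{\psi^2x-2\psi(t+h)\}.
\end{equation}

Under Assumption \ref{asp}(a) we may replace $Z_i$ by $s_iZ_i$, where $s=(s_1,\dots,s_n)'$ consists of independent uniform signs, independent of the data.
We write $E_s$ and $\Pr_s$ for averaging over $s$ alone.
The quantities $M$, $\Gamma$, $\sigma$ and $\rho$ do not depend on $s$.
Replacing $s$ by $-s$ changes the sign of $t$ and leaves $h$, $r$ and $f$ unchanged.
We let $\bar\Delta$ be the average of $\Delta$ at $s$ and at $-s$, so that $E\bar\Delta=E\Delta$.

\begin{lem}\label{sign}
If $e_k(M)>0$, then
\[
E_sh=\frac kn,\qquad \Var_s(nh)\le2k\Big(1-\frac kn\Big),\qquad E_sf=E_s\frac r\rho=1-\frac{k-1}n .
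\]
For every integer $j\ge1$ and every $a>0$,
\[
E_s(nh)^j\le E(\chi_k^2)^j,\quad E_s(n\tau^2)^j\le E(\chi_1^2)^j,\quad {\Pr}_s(nh\ge a)\le5^{k/2}\exp(-2a/5).
\]
\end{lem}

\noindent{\it Proof.}
We have $nh=s'Hs$ with $H=(Z_i'\Gamma Z_j)$.
The non-zero eigenvalues of $H$ are those of $\Gamma M$, namely $\lambda_je_{k-1}(\lambda_{-j})/e_k(\lambda)$. These lie in $[0,1]$ and sum to $k$.
This gives $E_sh$, and $\Var_s(nh)=2(\tr\,H^2-\sum_iH_{ii}^2)\le2(k-k^2/n)$.
Since $E_sww'=M/n$, the means of $f$ and $r$ follow from $\tr\{MB_{k-1}(M)\}=(k-1)e_{k-1}(M)$, from (\ref{BS}), and from $\sum_{j\ne i}\lambda_je_{k-2}(\lambda_{-ij})=(k-1)e_{k-1}(\lambda_{-i})$.

The even moments of a linear form in $s$ do not decrease when $s$ is replaced by a standard normal vector.
This proves the bound for $\tau$, because $E_sn\tau^2=\vartheta'\Gamma M\Gamma\vartheta/\rho\le1$.
The same comparison applies to $(s'Hs)^j$, which is a constant multiple of the average of $(u'H^{1/2}s)^{2j}$ over unit vectors $u$.
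For normal $s$, the form $s'Hs$ is a convex combination of $\chi^2_k$ variables, because $H$ is a convex combination of orthogonal projections of rank $k$.
Jensen's inequality gives the moment bound for $h$.
Hence $E_s\exp(2nh/5)\le5^{k/2}$, and Markov's inequality gives the tail bound. \hfill$\Box$

\vskip 8pt
Our bounds on $\bar\Delta$ will be singular at $h=1$.
Values of $h$ near $1$ arise, for example, when the errors form two tight and distant clusters and the whole sample falls into one of them.
The next lemma controls this event. It is the only place where Assumption \ref{asp}(b) is used.

\begin{lem}\label{tail}
Let $n\ge100$, $2\le k\le n/10$ and $\gamma_{n,k}=10^3\,5^{k/2}\exp(-n/5)$. Under Assumption \ref{asp}, for every $b$,
\[
E\big[G_b(M)(1-h)^{-2}\,\ind(h>1/2)\big]\le\gamma_{n,k}\,EG_b(M)<\infty .
\]
In particular $h<1$ almost surely on $\{e_k(M)>0\}$.
\end{lem}

\noindent{\it Proof.}
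Write $G=G_b$. By (\ref{ratio}), $G(M)\le\tr\,M$ is integrable.
By Lemma \ref{sign}, the event $1/2<h\le29/30$ contributes at most $900\cdot5^{k/2}\exp(-n/5)EG(M)$.
It remains to treat $h>29/30$.

For a set $J$ of five indices, let $M_J$, $S_J$, $\bar Z_J$ and $h_J$ be computed from the $n-5$ errors outside $J$, and put $\phi_J=e_k(M_J)/e_k(M)$.
Monotonicity of $e_k$ and $e_{k-1}$, and five applications of Lemma \ref{alg}, give
\begin{equation}\label{GJ}
\phi_J^2\,G(M)\le G(M_J)\le G(M).
\end{equation}
Now $e_k(M)$ is the sum of the Gram determinants of all sets of $k$ errors, and each such set is disjoint from a fraction at least $1-5k/n\ge1/2$ of the sets $J$.
So the average of $\phi_J$ over $J$ is at least $1/2$.
The inequality of arithmetic and geometric means gives $\phi-1/3\le3\phi^4$ for $\phi\ge0$. Therefore
\begin{equation}\label{avg}
1\le18\,{\rm ave}_J\,\phi_J^4\,\ind(\phi_J>1/3).
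\end{equation}

Suppose $\phi_J>0$. Put $u_J=B(S_J)\bar Z_J/\bar Z_J'B(S_J)\bar Z_J$.
The denominator equals $h_Je_k(M_J)/(n-5)$; if $h_J=0$, take $u_J=0$.
For $j\in J$,
\[
S\succeq S_J+\frac{n-5}{n-4}(Z_j-\bar Z_J)(Z_j-\bar Z_J)',
\]
and by the Cauchy--Schwarz inequality
\[
(Z_j-\bar Z_J)'B(S_J)(Z_j-\bar Z_J)\ge(1-u_J'Z_j)^2\,\bar Z_J'B(S_J)\bar Z_J .
\]
Applying $e_k$ to the matrix inequality and dividing by $e_k(M)$, we obtain
\[
1-h\ge\phi_J\{1-h_J+h_J(1-u_J'Z_j)^2/n\}.
\]
With $\xi_J=\min\{1,\max_{j\in J}|1-u_J'Z_j|\}$, this implies both $1-h\ge\phi_J(1-h_J)$ and $1-h\ge\phi_J\xi_J^2/n$.
Combining these with (\ref{GJ}) and (\ref{avg}),
\[
G(M)(1-h)^{-2}\,\ind(h>29/30)\le18n^2\,{\rm ave}_J\,G(M_J)\,\xi_J^{-4}\,\ind(h_J>0.9).
\]

Condition on the errors outside $J$. They determine $M_J$, $h_J$ and $u_J$.
By independence and Assumption \ref{asp}(b), the conditional probability of $\xi_J\le\varepsilon$ is at most $(K\varepsilon)^5$.
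So the conditional mean of $\xi_J^{-4}$ is at most $K^4+\int_{K^4}^\infty K^5a^{-5/4}\,da=5K^4$.
Next, Lemma \ref{sign} for the $n-5$ remaining errors gives $\Pr_s(h_J>0.9)\le5^{k/2}\exp(-0.34n)$.
Using (\ref{GJ}) and $K^4=\exp(0.04n)$, the event $h>29/30$ contributes at most
\[
90n^2\,5^{k/2}\exp(-0.3n)\,EG(M)\le41\cdot5^{k/2}\exp(-n/5)\,EG(M).
\]
Adding the two contributions proves the lemma. \hfill$\Box$

\subsection*{A.2. Proof of Theorem \ref{thm1}}

\noindent
As in \citet{stein56}, the large constant in the denominator of (\ref{est1}) serves to keep higher-order terms small.
Put $\beta=100/n\le1$, $\alpha=(1-h)/(3n)$ and $m=r+h+\beta(1-h)$.
Then $\psi=\alpha/(m+2t)$ and $\psi x\le\alpha$. By (\ref{basic}),
\[
\Delta\le\frac{\sigma\alpha}f\cdot\frac{\alpha-2h-2t}{m+2t}.
\]
Averaging over $\pm t$ gives
\begin{equation}\label{sym1}
\bar\Delta\le\frac{\sigma}{3n(\rho+\beta)}\,\omega D\Big(\alpha-2h+\frac{4t^2}m\Big),
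\end{equation}
where
\[
\omega=\frac{1-h}f\cdot\frac{\rho+\beta}m,\qquad D=\frac{m^2}{m^2-4t^2}.
\]
By Lemma \ref{alg}, $1-h\le m/(\rho+\beta)\le1+(\beta^{-1}-1)h$ and $1-h\le(1-h)/f\le1$. Hence
\[
1-h/\beta\le\omega\le1/(1-h).
\]
Let $z=t^2/r$ and $v=\tau^2/(1-h)$. By Lemma \ref{alg}, $z\le h$ and $z/(1-z)\le v$.
Since $m^2\ge4r\{h+\beta(1-h)\}\ge4r\{z+\beta(1-z)\}$, we have
\[
1\le D\le1+\frac z{\beta(1-z)}\le1+\frac v\beta ,
\]
and
\[
\frac{t^2D}m\le zD\le\frac z{1-z}+(\beta^{-1}-1)\frac{z^2}{1-z}\le v+(\beta^{-1}-1)v\min(v,1).
\]
Substituting in (\ref{sym1}), $\bar\Delta\le\sigma\Phi/\{3n(\rho+\beta)\}$ with
\[
\Phi=-2h+\frac{2h^2}\beta+\frac{1+v/\beta}{3n}+\frac{4v+4(\beta^{-1}-1)v\min(v,1)}{1-h}.
\]
For $h\le1/2$ we use $v\le2\tau^2$ and $(1-h)^{-2}\le1+2h+8h^2$. For $h>1/2$ we use $v\le1/(1-h)$, which holds because $\tau^2\le h$. This gives
$\Phi\le\Phi_0+5\beta^{-1}(1-h)^{-2}\ind(h>1/2)$, where
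\[
\Phi_0=-2h+\frac{2h^2}\beta+\frac{1+2\tau^2/\beta}{3n}+4\tau^2(1+2h+8h^2)+32(\beta^{-1}-1)\tau^4 .
\]
Lemma \ref{sign} with $k=3$ gives $E_snh=3$, $E_s(nh)^2\le15$, $E_s(nh)^4\le945$, $E_sn\tau^2\le1$ and $E_sn^2\tau^4\le3$.
Using the Cauchy--Schwarz inequality for the mixed moments,
\[
nE_s\Phi_0\le-6+0.3+0.34+\Big(4+\frac{54}n+\frac{1704}{n^2}\Big)+\Big(0.96-\frac{96}n\Big)\le-0.4 .
\]
Now $\sigma/(\rho+\beta)=G_b(M)/\beta$ for $b=\vartheta/\sqrt\beta$, and $5n\beta^{-1}\gamma_{n,3}\le0.012$ for $n\ge100$.
By Lemma \ref{tail} and (\ref{rho}),
\[
\I(\tilde\mu)\ge\frac{0.388}{3n^3}\,E\frac\sigma{\rho+\beta}\ge\frac1{8n^3}\,E\frac{\sigma^2}{n\pi_2+\beta\sigma}.
\]
The last integrand is increasing and convex in $\sigma$, and $E\sigma\ge n^2\pi_{1,3}/3$ by (\ref{ratio}).
Jensen's inequality gives $\I(\tilde\mu)\ge\pi_{1,3}^2/(2400\pi_{1,3}+72\pi_2)$, which proves the theorem. \hfill$\Box$

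\subsection*{A.3. Proof of Theorem \ref{thm2}}

\noindent
We need one scalar inequality.

\begin{lem}\label{scalar}
Let $R\ge0$ and $0\le v\le V$. Put $W=R+V$, $c=2\sqrt{Rv}$ and
\[
\Psi=(1+R)\Big[\frac{1+R-V}2\Big\{\frac1{\max(W+c,1)}+\frac1{\max(W-c,1)}\Big\}-1\Big].
\]
Then $\Psi\le-1+L$, where $L=2(1-V)_++3(1-V)_+^2+4v+16v^2$.
\end{lem}

\noindent{\it Proof.}
If $1+R-V\le0$, then $\Psi\le-1$. If $W<1$, then
\[
\Psi\le(1+R)(R-V)\le(2-V)(1-2V)=-1+(1-V)+2(1-V)^2,
\]
because $(1+R)(R-V)$ increases in $R$ and $R<1-V$.

Now let $1+R-V>0$ and $W\ge1$.
For $c\ge W-1$, $\Psi$ decreases in $c$, while $L$ increases in $v$. So we may assume $c\le W-1$.
With $\zeta=1-2V$ and $F=c^2/(W^2-c^2)$,
\[
\Psi=\zeta\,\frac{1+R}W(1+F)+(1+R)F .
\]
Since $W^2-c^2\ge2W-1\ge R$, we have $F\le4v$.
Since $R(1+R)\le W^2+\zeta R$, we have $(1+R)F\le4v(1+F)+\zeta F$. Hence
\[
\Psi\le\zeta\Lambda+4v+16v^2,\qquad \Lambda=\frac{1+R}W(1+F)+F .
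\]
If $V\ge1/2$, then $\zeta\le0$ and $\Lambda\ge\min(1,1/V)$, so $\zeta\Lambda\le-1+2(1-V)_+$.
If $V<1/2$, then $c^2\le4(W-V)V\le2W-1$. Thus $F\le1$ and
\[
3(W^2-c^2)\ge2(2W-1)+(W-1)^2\ge W(1+R).
\]
It follows that $\Lambda\le4$, and $4\zeta\le-1+2(1-V)+3(1-V)^2$. \hfill$\Box$

\vskip 8pt
We turn to the theorem. Suppose $h<1$ and put $a=\kappa(1-h)$, so that $\psi=\min(1,a/x)$.
Since $2(t+h)=x+h-r$,
\[
\psi^2x-2\psi(t+h)=a\Big\{\frac{a+r-h}{\max(x,a)}-1\Big\}.
\]
Let $R=r/a$, $V=h/a$ and $v=t^2/(ra)$. By Lemma \ref{alg},
\begin{equation}\label{vb}
R\ge\frac\rho\kappa,\qquad v\le V\le\frac1{\kappa(1-h)},\qquad v\le\frac{\tau^2}{\kappa(1-h)^2}.
\end{equation}
Let $G=\sigma/(1+\rho/\kappa)$, which is $G_b(M)$ for $b=\vartheta/\sqrt\kappa$.
Averaging (\ref{basic}) over $\pm t$ gives
\[
\bar\Delta\le\kappa G\,\omega\Psi,\qquad \omega=\frac{1-h}f\cdot\frac{1+\rho/\kappa}{1+R}.
\]
Both factors of $\omega$ lie in $[0,1]$, and the second is at least $(1-h)\rho/r$. With Lemma \ref{scalar} we obtain
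\begin{equation}\label{sym2}
\bar\Delta\le\kappa G\{-1+(1-\omega)+L\},\qquad 0\le1-\omega\le\frac{f+r/\rho-2(1-h)}{1-h}.
\end{equation}

We bound the mean of $(1-\omega)+L$ on $\{h\le1/2\}$ in three steps, each by Lemma \ref{sign}.
First, the numerator in (\ref{sym2}) is non-negative with mean $2/n$, so
\[
E_s[(1-\omega)\ind(h\le1/2)]\le4/n\le0.4/k .
\]
Second, $1-V=(k-nh)/\{k(1-h)\}$. Hence $(1-V)_+$ is at most the positive part of $(k-nh)/\{k(1-k/n)\}$, a variable with mean $0$ and variance at most $20/(9k)$. Thus
\[
E_s[2(1-V)_++3(1-V)_+^2]\le1.5/\sqrt k+7/k .
\]
Third, on $[0,1/2]$ we have $(1-h)^{-2}\le1+6h$ and $(1-h)^{-4}\le1+30h$.
The variable $h$ has mean at most $0.1$ and standard deviation at most $\sqrt{2k}/n\le0.023$. By the Cauchy--Schwarz inequality,
\begin{align*}
nE_s\tau^2(1+6h)&\le1.6+6\sqrt3\,(0.023)\le2,\\
n^2E_s\tau^4(1+30h)&\le12+30\sqrt{105}\,(0.023)\le20 .
\end{align*}
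By (\ref{vb}) and $1/\kappa\le n/k$,
\[
E_s[(4v+16v^2)\ind(h\le1/2)]\le8/k+320/k^2\le16/k .
\]
Adding the three bounds and using $k\ge40$,
\begin{equation}\label{good}
E_s[\{(1-\omega)+L\}\ind(h\le1/2)]\le\frac{1.5}{\sqrt k}+\frac{23.4}k\le\frac{5.5}{\sqrt k}.
\end{equation}

On $\{1/2<h<1\}$ we have $V>1$, so (\ref{vb}) gives
\[
(1-\omega)+L\le21\kappa^{-2}(1-h)^{-2}\le n^2(1-h)^{-2}.
\]
Also $5^{k/2}\le\exp(0.081n)$ and $n\ge400$, so $n^2\gamma_{n,k}\le1/n\le0.5/\sqrt k$.
By (\ref{sym2}), (\ref{good}), Lemma \ref{tail} and (\ref{rho}),
\[
\I(\hat\mu_k)\ge\Big(1-\frac6{\sqrt k}\Big)E\frac{\kappa G}n\ge\Big(1-\frac6{\sqrt k}\Big)E\frac{(\kappa\sigma/n)^2}{\kappa\sigma/n+\pi_2}.
\]
By (\ref{ratio}), $E(\kappa\sigma/n)\ge E(k\sigma)/n^2\ge\pi_{1,k}$. Jensen's inequality now gives (\ref{main}).

Suppose finally that only Assumption \ref{asp}(a) holds.
On $\{h\le1/2\}$ we still have (\ref{sym2}) and (\ref{good}).
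On $\{h>1/2\}$ we use (\ref{gbound}) and $\kappa G\le\tr\,M/(n-k)$, which give $\bar\Delta\le-\kappa G+\tr\,M$.
By Lemma \ref{sign},
\[
E_s\bar\Delta\le-\Big(1-\frac{5.5}{\sqrt k}\Big)\kappa G+\exp(-0.119n)\,\tr\,M .
\]
Since $E\,\tr\,M=n^2\pi_1$ and $n\exp(-0.119n)\le\exp(-n/10)$ for $n\ge400$, the last assertion of the theorem follows in the same way. \hfill$\Box$

\subsection*{A.4. Proof of Theorem \ref{thm3}}

\noindent
By scale equivariance we may take $\tr\,\Omega=1$.
Write $d=d(\Omega)$, so that $\tr(\Omega^2)=1/d$ and $\lambda_1(\Omega)\le d^{-1/2}$.
Then $\I(\hat\mu_k)/\pi_1=-E\Delta$ and $\I^*/\pi_1=1/(1+|\vartheta|^2)$.
The variance formula for quadratic forms in independent variables gives
\begin{equation}\label{qf}
\Var|Z_1|^2\le(\nu+1)\tr(\Omega^2),\qquad \Var|w|^2\le(\nu+1)\tr(\Omega^2).
\end{equation}
By (\ref{gbound}) and (\ref{qf}), $\Delta$ is bounded in $L^2$.
It is therefore enough to show that $\Delta+1/(1+|\vartheta|^2)\to0$ in probability for an arbitrary sequence of means.
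Passing to subsequences, we may assume that $n$ is constant or $n\to\infty$.
All limits below are in probability.

We first show that $a_S=\kappa e_k(S)/e_{k-1}(S)\to1$.
By (\ref{qf}), the Gram matrix $N=(Z_i'Z_j)$ satisfies $E\,\tr\{(N-I_n)^2\}\le n^2(\nu+1)/d$.
The non-zero eigenvalues of $S$ are those of $PNP$, where $P$ is the $n\times n$ centering projection.
If $n$ is constant, then $PNP\to P$, so $e_j(S)\to\binom{n-1}j$ and $a_S\to1$.
If $n\to\infty$, then $\tr\,S/n\to1$ and $\lambda_1(S)\le\lambda_1(N)=o_p(n)$, so $a_S\to1$ by (\ref{ratio}).
In both cases $e_k(S)>0$ with probability tending to one.

Next, $|w|^2\to1$ and $E(\vartheta'w)^2\le|\vartheta|^2d^{-1/2}$, so $|y|^2/(1+|\vartheta|^2)\to1$. Also
\[
\frac{E\vartheta'S\vartheta}n\le\frac{|\vartheta|^2}{\sqrt d},\qquad
\frac{Ew'Sw}n\le E(w'Z_1-n^{-1/2})^2\le\frac{\nu+1}d ,
\]
where we used $w'Sw=\min_c\sum_i(w'Z_i-c)^2$. Hence $y'Sy/n=o_p(|y|^2)$.
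If $\lambda$ denotes the eigenvalues of $S$, those of $I-A_k$ are $\lambda_je_{k-2}(\lambda_{-j})/e_{k-1}(\lambda)$.
By Newton's inequalities these are at most $\lambda_je_{k-1}(\lambda)/e_k(\lambda)$, so $I-A_k\preceq\kappa S/a_S$.
Since $n\kappa$ is bounded,
\[
|y-A_ky|^2\le y'(I-A_k)y=o_p(|y|^2).
\]
As $\psi=\min(1,a_S/y'A_ky)$, it follows that $(1+|\vartheta|^2)\psi\to1$.
Therefore both $|g|^2=\psi^2|A_ky|^2$ and $w'g=\psi\{1+o_p(1+|\vartheta|)\}$ equal $1/(1+|\vartheta|^2)+o_p(1)$.
Since $\Delta=|g|^2-2w'g$, the proof is complete. \hfill$\Box$

\subsection*{A.5. Proofs of the corollaries}

\noindent
For Corollary \ref{cor1}, first let $p\ge3$ and $\mathcal L=\{0\}$. Then $M$ has rank at least $3$ almost surely, so $\pi_{1,3}>0$ and Theorem \ref{thm1} applies.
Now let $p\le2$, and suppose that $\delta$ is at least as good as $\bar X$ throughout the model.
In the submodel $N_p(\mu,Q^{-1})$, $\bar X$ is admissible \citep{stein56}.
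By strict convexity of the loss, $(\delta+\bar X)/2$ would be strictly better than $\bar X$ there unless $\delta=\bar X$ Lebesgue almost everywhere.
So $\delta$ and $\bar X$ have the same risk at every absolutely continuous distribution.

For Corollary \ref{cor2}, put $M_\Pi=\Pi M\Pi$. Since $\lambda_j(M)\ge\lambda_j(M_\Pi)$,
\[
\sum_{j\ge k}\lambda_j(M)\ge\tr\,M_\Pi-\sqrt{k\,\tr(M_\Pi^2)} .
\]
We have $E\,\tr\,M_\Pi=n^2\pi_\Pi$. The first bound in (\ref{qf}), applied to $\Pi Z_1$, gives
\[
E\,\tr(M_\Pi^2)=nE|\Pi Z_1|^4+n(n-1)\tr\{(\Pi\Omega\Pi)^2\}\le n^4\pi_\Pi^2\Big(\frac1n+\frac{1+\nu/n}{d_\Pi}\Big).
\]
Hence $\pi_{1,k}\ge\big(1-\sqrt{k/n+k(1+\nu/n)/d_\Pi}\big)_+\pi_\Pi$.
The right-hand side of (\ref{main}) increases in $\pi_{1,k}$, which gives the stated bound.
The last assertion is the case $\Pi=I$. \hfill$\Box$

\end{document}
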